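# Lower Bounds for the Complexity of Continuing All the Zeros of a Square Polynomial System

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND MAIN RESULTS

This note studies the cost of following all the zeros of a homogeneous polynomial system

$$f\colon \mathbb C^{n+1}\to\mathbb C^n,\qquad f=(f_1,\dots,f_n),\qquad \deg f_i=d_i\geqslant 1 .$$

We write $\mathcal H_d$ for the space of these systems, $D=\max d_i$, and $\mathcal D=d_1\cdots d_n$, and we suppose $D\geqslant2$. Zeros are taken in $\mathbb P(\mathbb C^{n+1})$, with the Riemannian distance

$$d_R(u,v)=\arccos\frac{|\langle u,v\rangle|}{\|u\|\,\|v\|}.$$

A zero $\zeta$ is nonsingular when $Df(\zeta)$ has rank $n$, and $Z(f)$ is the set of nonsingular zeros. We call $f$ *regular* when it has exactly $\mathcal D$ distinct zeros. By Bézout's theorem they are then all nonsingular.

Following Dedieu and Smale [7], a Newton continuation method sequence (NCM sequence) of complexity $k$ consists of systems $f_0,\dots,f_k\in\mathcal H_d$ and of a zero $\zeta_i$ of each $f_i$, such that

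$$\alpha(f_{i+1},\zeta_i)\leqslant\alpha_0\quad\text{with associated zero }\zeta_{i+1},\qquad 0\leqslant i<k .$$

Smale's invariants $\alpha$ and $\gamma$ are recalled at the end of this section.

Upper bounds for the complexity of continuation are due to Shub and Smale [18], Beltrán and Pardo [3], Bürgisser and Cucker [5], and Lairez [13], among others. In the other direction, Dedieu and Smale prove that the least value of $\gamma$ at a zero is $\max(1,(D-1)/2)$, and they deduce

$$k\geqslant c\,\max\Big(1,\frac{D-1}{2}\Big)\,d_R(\zeta_0,\zeta_k).$$

This bound is sharp, although it does not involve $n$.

Their extremal system $(z_0^{d_i-1}z_i)_{1\leqslant i\leqslant n}$ has, however, only one nonsingular zero when $n\geqslant2$ and all $d_i\geqslant2$. We ask whether $\gamma$, and with it the number of steps, can stay bounded independently of $n$ at *all* the $\mathcal D$ zeros. Systems that are well conditioned at every zero have been studied for $n=1$ by Shub and Smale [17] and by Beltrán, Etayo, Marzo, and Ortega-Cerdà [2], and experimentally in small dimension by Leykin [14]. We know of no earlier lower bound for $\max_\zeta\gamma(f,\zeta)$ that holds for every regular system and grows with $n$.

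The answer is negative. To state it, put

$$\rho=\sum_{i=1}^n(d_i-1),\qquad \prod_{i=1}^n(1+t+\dots+t^{d_i-1})=\sum_{j=0}^{\rho}w_jt^j,$$

$$W=\max_j w_j,\qquad \Delta=\Big(\frac1{12}\sum_{i=1}^n(d_i^2-1)\Big)^{1/2}.$$

One has $W\leqslant\mathcal D/\Delta$ (Lemma 2). For $n$ quadrics, $W=\binom{n}{\lfloor n/2\rfloor}$ and $\Delta=\sqrt n/2$.

An *$M$-fold NCM sequence* is a family of $M$ NCM sequences $(f_i,\zeta_i^j)$, $1\leqslant j\leqslant M$, with the same systems $f_0,\dots,f_k$, such that $\zeta_i^1,\dots,\zeta_i^M$ are distinct for each $i$.

**THEOREM 1.** *There is a universal constant $c>0$ such that every $M$-fold NCM sequence satisfies*

$$k\geqslant c\,\Big(\frac1W\sum_{j=1}^M d_R(\zeta_0^j,\zeta_k^j)^2\Big)^{1/2}.$$

*In particular, when $M=\mathcal D$, the complexity is at least $c\sqrt\Delta$ times the quadratic mean of the distances $d_R(\zeta_0^j,\zeta_k^j)$.*

For equal degrees, $\sqrt\Delta$ is of order $n^{1/4}D^{1/2}$. The resulting growth in $n$ cannot be avoided by the choice of a start system or of a homotopy.

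**COROLLARY 1.** *Suppose $d_1=\dots=d_n$. Let $g$ be a fixed regular system, and let $f$ be a random regular system whose distribution is invariant under unitary changes of variables. With probability at least $1-2\cdot4^{-n}$, every $\mathcal D$-fold NCM sequence from $g$ to $f$ has complexity $k\geqslant c\,n^{1/4}/6$.*

In our second theorem each zero has its own step sizes. Let $f_t$, $0\leqslant t\leqslant1$, be a piecewise $C^1$ path of regular systems, with paths of zeros $\zeta^j(t)$, $1\leqslant j\leqslant \mathcal D$. We say that $\zeta^j$ is *followed in $k_j$ steps* if there is a subdivision $0=t_0<\dots<t_{k_j}=1$, depending on $j$, such that $\alpha(f_t,\zeta^j(t_i))\leqslant\alpha_0$, with associated zero $\zeta^j(t)$, for all $t\in[t_i,t_{i+1}]$. The mean displacement of the zeros and the length of their motion are

$$\ell=\frac1{\mathcal D}\sum_j d_R(\zeta^j(0),\zeta^j(1)),\qquad L=\int_0^1\Big(\frac1{\mathcal D}\sum_j\|\dot\zeta^j(t)\|^2\Big)^{1/2}dt,$$

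where speeds are measured in the Riemannian metric.

**THEOREM 2.** *If $L>0$ and each $\zeta^j$ is followed in $k_j$ steps, then*

$$\frac1{\mathcal D}\sum_j k_j\geqslant\frac c2\,\sqrt\Delta\;\frac{\ell^2}{L}.$$

Both theorems come from a geometric fact: in high dimension, the zeros of a system cannot all be far from one another. For $\zeta\in Z(f)$, let $\operatorname{sep}(f,\zeta)$ be the distance from $\zeta$ to the nearest other zero of $f$, singular or not.

**THEOREM 3.** *For every $f\in\mathcal H_d$,*

$$\sum_{\zeta\in Z(f)}\sin^2\frac{\operatorname{sep}(f,\zeta)}2\leqslant W\qquad\text{and}\qquad\sum_{\zeta\in Z(f)}\frac1{\gamma(f,\zeta)^2}\leqslant19\,W.$$

*Remark 1.* A ball of radius $r$ occupies the fraction $\sin^{2n}r$ of $\mathbb P(\mathbb C^{n+1})$. Packing therefore gives $\sum\sin^{2n}(\operatorname{sep}/2)\leqslant1$. This is the first inequality when $n=1$, but it forces no decay with $n$. No bound for general point sets can do so, because a greedy choice produces $2^n$ points at mutual distances at least $\pi/4$. By Theorem 3, if $2^n$ points are the zeros of $n$ quadrics, then half of them have a neighbor within $O(n^{-1/4})$. Unlike the usual separation bounds [6, 11], this estimate involves neither the coefficients nor the conditioning of $f$.

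When the zeros are real, the best separation can be found exactly. It is that of the cubic grid.

**THEOREM 4.** *Let $f$ be regular, with zeros $(1,x)$, $x\in X\subset\mathbb R^n$. Let $\delta$ be the least Euclidean distance between two points of $X$. Then, for every $b\in\mathbb R^n$,*

$$\frac1{\mathcal D}\sum_{x\in X}\|x-b\|^2\geqslant\delta^2\Delta^2 .$$

*For every $n$ and all degrees, equality holds for $X=\prod_i\{1,\dots,d_i\}$ and $b$ its center.*

For real zeros we also obtain the order of the best $\gamma$.

**THEOREM 5.** (a) *Let $f$ be regular, with all its zeros in $\mathbb P(\mathbb R^{n+1})$. For every $\delta>0$, at most $9W/\delta$ zeros satisfy $\operatorname{sep}(f,\zeta)\geqslant\delta$. At least half of the zeros satisfy $\gamma(f,\zeta)\geqslant\Delta/40$.*

(b) *For every $n$ and all degrees, there is such a system with $\gamma(f,\zeta)\leqslant C\Delta$ at every zero, where $C$ is a universal constant.*

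Thus the best $\gamma$ at one zero has the order of $\max_i(d_i-1)$, while the best $\gamma$ at $\mathcal D$ real zeros has the order of $(\sum_i(d_i-1)^2)^{1/2}$. The separation bound in (a) fails for complex zeros, with any constant in place of $9$, even for quadrics.

**THEOREM 6.** *For every $n\geqslant3$ there is a regular system of $n$ quadrics all of whose zeros satisfy*

$$\operatorname{sep}(f,\zeta)^2\geqslant\frac{\log\log n}{12000\,n}.$$

*Remark 2.* We do not determine the optimal order for complex zeros. By [7] and Theorems 3 and 5, the infimum of $\max_\zeta\gamma(f,\zeta)$ over regular systems lies between constant multiples of $\max(D,\sqrt\Delta)$ and of $\Delta$. For quadrics these orders are $n^{1/4}$ and $n^{1/2}$.

Our main tool is the Euler–Jacobi formula, whose coefficients we use to define a Hermitian product on the functions on $Z(f)$. Martínez and Ortega-Moreno [15] have recently applied this formula to a different metric question, the polarization problem. The duality in Lemma 4 is a metric form of the classical Gale duality for complete intersections [9, 10]. For the Boolean cube, Proposition 1 gives back the lower bound of Nisan and Szegedy [16] for the approximate degree of the AND function. The proof of Theorem 4 uses the three-term relation for orthogonal polynomials in several variables [8], and the example in Theorem 6 is modeled on the multi-$h$ phase codes of Anderson and Taylor [1].

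We finish with what we need from alpha-theory. When $A=Df(x)|_{x^\perp}$ is invertible, put

$$\gamma(f,x)=\max\Big(1,\ \|x\|\max_{r\geqslant2}\Big\|A^{-1}\frac{D^rf(x)}{r!}\Big\|^{1/(r-1)}\Big),\qquad \alpha(f,x)=\gamma(f,x)\,\frac{\|A^{-1}f(x)\|}{\|x\|}.$$

Otherwise both are infinite. They do not change when $x$, or any one equation, is multiplied by a nonzero constant. If $\alpha(f,x)\leqslant\alpha_0=1/137$, the projective Newton iteration $x\mapsto x-A^{-1}f(x)$ converges, and its limit is the associated zero. The following is [7, Proposition 2 and Lemma 3].

**THEOREM 7** (Dedieu–Smale). *There is a universal constant $c_0$ such that, if $\alpha(f,x)\leqslant\alpha_0$ with associated zero $\zeta$, then $\zeta$ is nonsingular and*

$$d_R(\zeta,x)\,\gamma(f,\zeta)\leqslant c_0 .$$

In Theorems 1 and 2 and Corollary 1 we can take $c=1/(c_0\sqrt{19})$.

## 2. PROOFS OF THEOREMS 1, 2, AND 3

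These theorems follow from one proposition, which says that forms of low degree cannot have sharp peaks at many zeros. We begin with two classical facts.

Let $f$ be regular, and fix a representative in $\mathbb C^{n+1}$ of each zero. Let $Z$ be the set of these representatives, and let $V_r\subset\mathbb C^Z$ be the space of restrictions to $Z$ of the forms of degree $r$.

**LEMMA 1.** (a) *For $0\leqslant r\leqslant\rho$, $\dim V_r=w_0+\dots+w_r$.*

(b) *There are nonzero numbers $\lambda_\zeta$ such that $\sum_{\zeta\in Z}\lambda_\zeta\,p(\zeta)=0$ for every form $p$ of degree $\rho-1$.*

*Proof.* The equations form a regular sequence that generates the ideal of the zeros. The quotient by this ideal has Hilbert series $(1-t)^{-n-1}\prod_i(1-t^{d_i})$, which gives (a); see [9].

For (b), take an affine chart containing all the zeros, and let $J$ be the Jacobian determinant of $f$ in this chart. The Euler–Jacobi formula [12, Chap. 5] states that $\sum_\zeta p(\zeta)/J(\zeta)=0$ for every polynomial $p$ of degree less than $\rho$. A change of representatives multiplies each coefficient by a nonzero number. ∎

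We give $\mathbb C^Z$ the Hermitian product

$$(u,v)=\sum_{\zeta\in Z}|\lambda_\zeta|\,u(\zeta)\,\overline{v(\zeta)}.$$

Let $e_\zeta$ be the function equal to $|\lambda_\zeta|^{-1/2}$ at $\zeta$ and to $0$ elsewhere. These functions form an orthonormal basis. Let $P_r$ be the orthogonal projection onto $V_r$, and put $a_r(\zeta)=(P_re_\zeta,e_\zeta)$. Taking the trace of $P_r$ gives

$$\sum_{\zeta\in Z}a_r(\zeta)=w_0+\dots+w_r. \tag{1}$$

We shall also use the relations $w_j=w_{\rho-j}$ and $\sum_j w_j=\mathcal D$.

**PROPOSITION 1.** *Let $f$ be regular and let $m\geqslant1$ have the parity of $\rho-1$. Suppose that for each $\zeta\in Z$ we are given a form $g_\zeta$ of degree $m$ and a number $\theta_\zeta\in[0,1]$ with*

$$|g_\zeta(\zeta)|=1,\qquad |g_\zeta(\xi)|\leqslant\theta_\zeta\quad\text{for }\xi\in Z\setminus\{\zeta\}.$$

*Then*

$$\sum_{\zeta\in Z}\frac{1-\theta_\zeta}{1+\theta_\zeta}\leqslant mW.$$

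*Proof.* If $m\geqslant\rho+1$, the sum is at most $\mathcal D\leqslant(\rho+1)W\leqslant mW$. Otherwise $\rho-1=2r+m$ for an integer $r\geqslant0$.

Fix $\zeta$, and write $q=P_re_\zeta$ and $a=a_r(\zeta)$. Then $(q,q)=a$ and $|\lambda_\zeta|\,|q(\zeta)|^2=|(q,e_\zeta)|^2=a^2$. Hence

$$\sum_{\xi\ne\zeta}|\lambda_\xi|\,|q(\xi)|^2=a-a^2 .$$

The function $q^2g_\zeta$ is the restriction of a form of degree $\rho-1$. By Lemma 1(b),

$$a^2=\big|\lambda_\zeta\, q(\zeta)^2g_\zeta(\zeta)\big|=\Big|\sum_{\xi\ne\zeta}\lambda_\xi\, q(\xi)^2g_\zeta(\xi)\Big|\leqslant\theta_\zeta\,(a-a^2).$$

Therefore $a\leqslant\theta_\zeta/(1+\theta_\zeta)$, that is,

$$\frac{1-\theta_\zeta}{1+\theta_\zeta}\leqslant1-2a_r(\zeta).$$

We sum over $\zeta$. By (1) and the symmetry of the $w_j$, the right-hand sides add up to

$$\mathcal D-2(w_0+\dots+w_r)=w_{r+1}+\dots+w_{\rho-r-1}.$$

This sum has $\rho-2r-1=m$ terms, each at most $W$. ∎

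Two more lemmas compare $W$ with $\Delta$ and the separation with $\gamma$.

**LEMMA 2.** *We have $\sum_jw_j(j-\rho/2)^2=\mathcal D\Delta^2$ and $W\leqslant\mathcal D/\Delta$.*

*Proof.* The numbers $w_j/\mathcal D$ give the distribution of a sum of independent random variables, uniform on the sets $\{0,\dots,d_i-1\}$. This sum has mean $\rho/2$ and variance $\Delta^2$. Its distribution is log-concave, as a convolution of log-concave distributions [4, Corollary 4.3]. By [4, Theorem 1.1], a log-concave distribution on $\mathbb Z$ with variance $\Delta^2$ gives each point a probability at most $2/\sqrt{1+4\Delta^2}$, which is less than $1/\Delta$. ∎

The next lemma is the standard separation estimate of alpha-theory (compare [6]), in the form that we need.

**LEMMA 3.** *For every $f\in\mathcal H_d$ and $\zeta\in Z(f)$,*

$$\sin^2\frac{\operatorname{sep}(f,\zeta)}2\geqslant\frac1{19\,\gamma(f,\zeta)^2}.$$

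*Proof.* Write $s=\operatorname{sep}(f,\zeta)$ and $\gamma=\gamma(f,\zeta)\geqslant1$. We may suppose $s<\pi/2$ and $\|\zeta\|=1$. A nearest zero then has a representative $\zeta+v$ with $v\perp\zeta$ and $\|v\|=\tan s$. Taylor's formula gives

$$v=-\sum_{r\geqslant2}(Df(\zeta)|_{\zeta^\perp})^{-1}\frac{D^rf(\zeta)}{r!}(v,\dots,v).$$

Thus $1\leqslant\sum_{r\geqslant2}(\gamma\|v\|)^{r-1}$, which forces $\gamma\tan s\geqslant1/2$.

The function $x\mapsto1-(1+x/4)^{-1/2}$ is concave and vanishes at $0$. Applying this at $x=\gamma^{-2}\leqslant1$, we get

$$2\sin^2\frac s2=1-\cos s\geqslant1-\Big(1+\frac1{4\gamma^2}\Big)^{-1/2}\geqslant\Big(1-\frac2{\sqrt5}\Big)\frac1{\gamma^2}\geqslant\frac2{19\gamma^2}.\qquad∎$$

*Proof of Theorem 3.* Suppose first that $f$ is regular, and take representatives of norm $1$. Let $m=1$ if $\rho$ is even and $m=2$ if $\rho$ is odd. We apply Proposition 1 with

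$$g_\zeta(z)=\langle z,\zeta\rangle^m,\qquad\theta_\zeta=\cos^m\operatorname{sep}(f,\zeta).$$

For $0\leqslant x\leqslant1$ and $m=1,2$ we have

$$\frac{1-x^m}{1+x^m}\geqslant m\,\frac{1-x}2 .$$

Taking $x=\cos\operatorname{sep}(f,\zeta)$ yields the first inequality.

An arbitrary $f$ is a limit of regular systems $f_\nu$. By the implicit function theorem, each $\zeta\in Z(f)$ has a neighborhood that contains, for large $\nu$, exactly one zero $\zeta_\nu$ of $f_\nu$, and $\zeta_\nu\to\zeta$. Every limit point of the other zeros of $f_\nu$ is a zero of $f$ different from $\zeta$. Hence $\liminf\operatorname{sep}(f_\nu,\zeta_\nu)\geqslant\operatorname{sep}(f,\zeta)$, and the first inequality passes to the limit.

The second inequality follows from the first by Lemma 3. ∎

*Proofs of Theorems 1 and 2.* Consider an $M$-fold NCM sequence. For $0\leqslant i<k$, the points $\zeta^j_{i+1}$ are distinct elements of $Z(f_{i+1})$. By Theorems 7 and 3,

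$$\sum_{j=1}^M d_R(\zeta_i^j,\zeta_{i+1}^j)^2\leqslant c_0^2\sum_{j=1}^M\gamma(f_{i+1},\zeta_{i+1}^j)^{-2}\leqslant19\,c_0^2\,W.$$

The triangle inequalities for $d_R$ and for the Euclidean norm of $\mathbb R^M$ give

$$\Big(\sum_{j=1}^M d_R(\zeta_0^j,\zeta_k^j)^2\Big)^{1/2}\leqslant k\,c_0\sqrt{19\,W}.$$

With Lemma 2, this proves Theorem 1.

For Theorem 2, fix $j$ and one of its steps $[t_i,t_{i+1}]$, and put $R(t)=d_R(\zeta^j(t_i),\zeta^j(t))$. This function is Lipschitz, $|R'|\leqslant\|\dot\zeta^j\|$ almost everywhere, and $R(t)\leqslant c_0/\gamma(f_t,\zeta^j(t))$ by Theorem 7. Therefore

$$R(t_{i+1})^2=\int_{t_i}^{t_{i+1}}2RR'\,dt\leqslant2c_0\int_{t_i}^{t_{i+1}}\frac{\|\dot\zeta^j(t)\|}{\gamma(f_t,\zeta^j(t))}\,dt .$$

Let $\ell_j=d_R(\zeta^j(0),\zeta^j(1))$. We sum over the $k_j$ steps and use the triangle and Cauchy–Schwarz inequalities:

$$\frac{\ell_j^2}{k_j}\leqslant2c_0\int_0^1\frac{\|\dot\zeta^j(t)\|}{\gamma(f_t,\zeta^j(t))}\,dt .$$

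For each $t$, the mean of $\gamma^{-2}$ over the zeros of $f_t$ is at most $19/\Delta$, by Theorem 3 and Lemma 2. Two more applications of the Cauchy–Schwarz inequality give

$$\ell^2\leqslant\Big(\frac1{\mathcal D}\sum_jk_j\Big)\Big(\frac1{\mathcal D}\sum_j\frac{\ell_j^2}{k_j}\Big)\leqslant\Big(\frac1{\mathcal D}\sum_jk_j\Big)\,2c_0\sqrt{\frac{19}\Delta}\;L,$$

which is Theorem 2. ∎

*Proof of Corollary 1.* Let $B$ be the union of the balls of radius $\arcsin(1/(2\sqrt D))$ around the zeros of $g$. Its relative volume is at most $D^n(4D)^{-n}=4^{-n}$. By unitary invariance, this relative volume is the expected fraction of the zeros of $f$ that lie in $B$. By Markov's inequality, with probability at least $1-2\cdot4^{-n}$, at least half of them lie outside $B$.

In that event, the sum in Theorem 1 is at least $\mathcal D/(8D)$, however the zeros of $g$ are matched with those of $f$. Since $\Delta\geqslant D\sqrt n/4$, we obtain

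$$k\geqslant c\sqrt{\Delta/(8D)}\geqslant c\,n^{1/4}/6.\qquad∎$$

## 3. PROOFS OF THEOREMS 4, 5, AND 6

We keep the notation of Section 2. Theorem 4 rests on an exact relation between complementary degrees.

**LEMMA 4.** *If $f$ is regular and $0\leqslant r\leqslant\rho-1$, then $a_r(\zeta)+a_{\rho-1-r}(\zeta)=1$ for every $\zeta\in Z$.*

*Proof.* Define an antilinear isometry $\kappa$ of $\mathbb C^Z$ by $(\kappa v)(\zeta)=\overline{\lambda_\zeta v(\zeta)}/|\lambda_\zeta|$. For $u\in V_r$ and $v\in V_{\rho-1-r}$, Lemma 1(b) gives

$$(u,\kappa v)=\sum_\zeta\lambda_\zeta\,u(\zeta)\,v(\zeta)=0.$$

By Lemma 1(a), the dimensions of these two spaces add up to $\mathcal D$, so $\kappa V_{\rho-1-r}=V_r^\perp$. Moreover $\kappa e_\zeta$ is $e_\zeta$ times a number of modulus $1$. The projections of $e_\zeta$ onto $V_{\rho-1-r}$ and onto $V_r^\perp$ therefore have the same norm. Their squared norms are $a_{\rho-1-r}(\zeta)$ and $1-a_r(\zeta)$. ∎

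*Proof of Theorem 4.* Take the representatives $(1,x)$. Then $V_r$ consists of the restrictions to $X$ of the polynomials of degree at most $r$, and $V_0\subset\dots\subset V_\rho=\mathbb C^X$. Let $E_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$, with $V_{-1}=0$. It has dimension $w_j$. Consider the operator

$$N=\sum_{r=0}^{\rho-1}\Big(\frac12I-P_r\Big).$$

On $E_j$ it is multiplication by $j-\rho/2$. By Lemma 2, its Frobenius norm satisfies $\|N\|_F^2=\mathcal D\Delta^2$. By Lemma 4, its matrix $(N_{xy})$ in the basis $(e_x)$ has zero diagonal.

Let $M_l$ be the operator of multiplication by $x_l-b_l$. It maps $V_r$ into $V_{r+1}$, and it is self-adjoint because $X$ is real. Its block from $E_i$ to $E_j$ therefore vanishes when $|i-j|\geqslant2$. The corresponding block of $NM_l-M_lN$ is $j-i$ times that of $M_l$, so

$$\|NM_l-M_lN\|_F\leqslant\|M_l\|_F .$$

In the basis $(e_x)$, this commutator has entries $N_{xy}(y_l-x_l)$. Summing the squares over $l$, we get

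$$\delta^2\mathcal D\Delta^2=\delta^2\sum_{x\ne y}|N_{xy}|^2\leqslant\sum_{x,y}|N_{xy}|^2\,\|x-y\|^2\leqslant\sum_{l=1}^n\|M_l\|_F^2=\sum_{x\in X}\|x-b\|^2 .$$

The grid is the zero set of the equations $\prod_{j=1}^{d_i}(z_i-jz_0)=0$. It has $\delta=1$, and its $i$th coordinate has variance $(d_i^2-1)/12$. This gives the case of equality. ∎

*Proof of Theorem 5(a).* It suffices to treat $\delta<\pi/2$, since the case $\delta=\pi/2$ follows in the limit and no distance exceeds $\pi/2$. Take real representatives of norm $1$. Choose $m$ with the parity of $\rho-1$ such that

$$\frac2\delta\leqslant m<\frac2\delta+2\leqslant\frac{2+\pi}\delta .$$

Let $T_m$ be the Chebyshev polynomial and $Q(z)=z_0^2+\dots+z_n^2$. When $\operatorname{sep}(f,\zeta)\geqslant\delta$, put

$$g_\zeta(z)=\frac{Q(z)^{m/2}}{T_m(1/\cos\delta)}\;T_m\Big(\frac{\langle z,\zeta\rangle}{Q(z)^{1/2}\cos\delta}\Big).$$

Since $T_m$ has the parity of $m$, this is a form of degree $m$. On $Z$ we have $Q=1$. Hence $g_\zeta(\zeta)=1$, and $|g_\zeta|\leqslant1/T_m(1/\cos\delta)$ at the other zeros. From $1/\cos\delta\geqslant\cosh\delta$ we get

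$$T_m(1/\cos\delta)\geqslant\cosh(m\delta)\geqslant\cosh2 .$$

We can thus take $\theta_\zeta=1/\cosh2$, for which $(1-\theta_\zeta)/(1+\theta_\zeta)=\tanh^21>0.58$. At the remaining zeros we take $g_\zeta(z)=\langle z,\zeta\rangle^m$ and $\theta_\zeta=1$. By Proposition 1, the number of zeros with $\operatorname{sep}(f,\zeta)\geqslant\delta$ is at most $mW/0.58\leqslant9W/\delta$.

For $\delta=18/\Delta$ this number is at most $\mathcal D/2$. At every other zero, Lemma 3 gives

$$\gamma(f,\zeta)\geqslant\frac{2}{\sqrt{19}\,\operatorname{sep}(f,\zeta)}\geqslant\frac\Delta{40}.\qquad∎$$

*Proof of Theorem 5(b).* The Hermite polynomial $H$ of degree $d$ has $d$ simple real roots and satisfies $H''-2yH'+2dH=0$. At a root $y$, this equation and its derivative give

$$\sum_{y'\ne y}\frac1{y-y'}=\frac{H''(y)}{2H'(y)}=y,\qquad\sum_{y'\ne y}\frac1{(y-y')^2}=y^2-\frac{H'''(y)}{3H'(y)}=\frac{2(d-1)-y^2}3,$$

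where $y'$ runs over the other roots. In particular $y^2\leqslant2(d-1)$.

Put $\Gamma=2(\sum_i(d_i-1)^2)^{1/2}$, so that $2\leqslant2(D-1)\leqslant\Gamma\leqslant7\Delta$. Let $X_i$ be the set of Hermite roots of degree $d_i$, multiplied by $\sqrt{2(d_i-1)}/\Gamma$. For $x\in X_i$ we have

$$|x|\leqslant\frac{2(d_i-1)}\Gamma,\qquad\Big|\sum_{y\in X_i\setminus\{x\}}\frac1{x-y}\Big|\leqslant\Gamma,\qquad\sum_{y\in X_i\setminus\{x\}}\frac1{(x-y)^2}\leqslant\Gamma^2. \tag{2}$$

Take $f_i(z)=\prod_{y\in X_i}(z_i-yz_0)$. This system is regular. Its zeros are the points $\zeta=(1,x)$ with $x\in\prod_iX_i$, and $\|x\|\leqslant1$ by (2).

Fix such a zero. After division of each equation by a constant, the map $v\mapsto f(\zeta+v)$ becomes the map $G$ given by

$$G_i(v)=u_i\prod_{y\in X_i\setminus\{x_i\}}\Big(1+v_0+\frac{u_i}{x_i-y}\Big),\qquad u_i=v_i-x_iv_0 .$$

If $\|v\|\leqslant1/\Gamma$, then $\|u\|\leqslant\sqrt2/\Gamma$. By (2) and the inequality $|1+a|\leqslant\exp(\operatorname{Re}a+|a|^2/2)$, the product has modulus at most

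$$\exp\big((d_i-1)(|v_0|+|v_0|^2)+\Gamma|u_i|+\Gamma^2|u_i|^2\big)\leqslant e^5 .$$

Hence $\|G(v)\|\leqslant K/\Gamma$ on this ball, with $K=\sqrt2\,e^5$. Cauchy's estimate and the polarization inequality give

$$\|D^rG(0)/r!\|\leqslant e^rK\,\Gamma^{r-1}.$$

Finally, $DG(0)v=u$, and $\zeta$ spans the kernel of this map. The inverse of its restriction to $\zeta^\perp$ sends $u$ to the orthogonal projection of $(0,u)$ onto $\zeta^\perp$, so it has norm at most $1$. Since $\|\zeta\|\leqslant\sqrt2$, we conclude that $\gamma(f,\zeta)\leqslant\sqrt2\,e^2K\,\Gamma\leqslant C\Delta$. ∎

For Theorem 6 we need phases that satisfy no short approximate relation. Let $|s|_{\mathbb T}$ be the distance from $s\in\mathbb R$ to the nearest integer. For a nonzero word $\eta\in\{-1,0,1\}^n$ with support $i_1<\dots<i_t$, put

$$\psi(\eta)=10^{-t}\prod_{a=1}^{t-1}(i_{a+1}-i_a)^{-2}.$$

**LEMMA 5.** *There are $\varphi_1,\dots,\varphi_n\in[0,1)$ such that $|\sum_l\eta_l\varphi_l|_{\mathbb T}\geqslant\psi(\eta)$ for every nonzero word $\eta$.*

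*Proof.* We choose the $\varphi_j$ in order. At stage $j$ we must satisfy the conditions with $i_t=j$, and by symmetry we may suppose $\eta_j=1$. Each condition excludes a set of values of $\varphi_j$ of measure $2\psi(\eta)$. Summing over $t$, over the other signs, and over the gaps $i_{a+1}-i_a$, we see that the excluded measure is at most

$$\sum_{t\geqslant1}2\cdot10^{-t}\Big(\frac{\pi^2}3\Big)^{t-1}<1 .\qquad∎$$

*Proof of Theorem 6.* Write $\mathbf e(s)=\exp(2\pi\sqrt{-1}\,s)$. Put $\mu_0=\mu_n=n$ and $\mu_j=1$ for $0<j<n$, and use the coordinates $y_j=z_j/\sqrt{\mu_j}$. With the phases of Lemma 5, let

$$f_j=(y_j-y_{j-1})\big(y_j-\mathbf e(\varphi_j)\,y_{j-1}\big),\qquad1\leqslant j\leqslant n .$$

Since $|\varphi_j|_{\mathbb T}\geqslant1/10$, this system has exactly $2^n$ zeros, namely

$$y_0=1,\qquad y_j=\mathbf e(\varepsilon_1\varphi_1+\dots+\varepsilon_j\varphi_j),\qquad\varepsilon\in\{0,1\}^n.$$

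Let $\zeta\ne\zeta'$ be the zeros given by $\varepsilon$ and $\varepsilon'$. Put

$$\eta=\varepsilon-\varepsilon',\qquad S_j=\sum_{l\leqslant j}\eta_l\varphi_l,\qquad E=\sum_{j=1}^n\mu_j\,|S_j|_{\mathbb T}^2,$$

with $S_0=0$. Lagrange's identity gives

$$\sin^2d_R(\zeta,\zeta')=\frac1{(3n-1)^2}\sum_{0\leqslant i<j\leqslant n}\mu_i\mu_j\,|\mathbf e(S_i)-\mathbf e(S_j)|^2\geqslant\frac En. \tag{3}$$

For the inequality we kept the terms with $i=0$ and used $|1-\mathbf e(s)|\geqslant4|s|_{\mathbb T}$.

It remains to bound $E$ from below. Let $i_1<\dots<i_t$ be the support of $\eta$. For each $j$ in the support, $|S_{j-1}|_{\mathbb T}+|S_j|_{\mathbb T}\geqslant1/10$, so the sum of the two squares is at least $1/200$. Hence $t\leqslant400E$. The number $B=4000E$ is therefore at least $\max(10,t,E)$.

Let $\psi_a$ be the value of $\psi$ on the word that keeps only the first $a$ nonzero letters of $\eta$. By Lemma 5, $|S_j|_{\mathbb T}\geqslant\psi_a$ for $i_a\leqslant j<i_{a+1}$, and $|S_n|_{\mathbb T}\geqslant\psi_t$. Consequently,

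$$(i_{a+1}-i_a)\,\psi_a^2\leqslant B\quad(1\leqslant a<t),\qquad n\,\psi_t^2\leqslant B .$$

The first of these inequalities gives

$$\psi_{a+1}=\frac{\psi_a}{10\,(i_{a+1}-i_a)^2}\geqslant\frac{\psi_a^5}{10B^2},\qquad\text{so that}\qquad\frac{\psi_{a+1}}B\geqslant\Big(\frac{\psi_a}B\Big)^5 .$$

As $\psi_1/B\geqslant B^{-2}$, we obtain $\psi_t\geqslant B^{-2\cdot5^{t-1}}$. The second inequality then yields

$$n\leqslant B^{1+4\cdot5^{t-1}}\leqslant B^{5^B}.$$

Thus $\log\log n\leqslant3B=12000E$, and (3) proves the theorem. ∎

## REFERENCES

1. Anderson, J. B., and Taylor, D. P. (1978), A bandwidth-efficient class of signal-space codes, *IEEE Trans. Inform. Theory* **24**, 703–712.
2. Beltrán, C., Etayo, U., Marzo, J., and Ortega-Cerdà, J. (2021), A sequence of polynomials with optimal condition number, *J. Amer. Math. Soc.* **34**, 219–244.
3. Beltrán, C., and Pardo, L. M. (2009), Smale's 17th problem: Average polynomial time to compute affine and projective solutions, *J. Amer. Math. Soc.* **22**, 363–385.
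4. Bobkov, S. G., Marsiglietti, A., and Melbourne, J. (2022), Concentration functions and entropy bounds for discrete log-concave distributions, *Combin. Probab. Comput.* **31**, 54–72; numbering as in arXiv:2007.11030.
5. Bürgisser, P., and Cucker, F. (2011), On a problem posed by Steve Smale, *Ann. of Math.* **174**, 1785–1836.
6. Dedieu, J.-P. (1997), Estimations for the separation number of a polynomial system, *J. Symbolic Comput.* **24**, 683–693.
7. Dedieu, J.-P., and Smale, S. (1998), Some lower bounds for the complexity of continuation methods, *J. Complexity* **14**, 454–465.
8. Dunkl, C. F., and Xu, Y. (2014), "Orthogonal Polynomials of Several Variables," 2nd ed., Cambridge Univ. Press, Cambridge.
9. Eisenbud, D., Green, M., and Harris, J. (1996), Cayley–Bacharach theorems and conjectures, *Bull. Amer. Math. Soc.* **33**, 295–324.
10. Eisenbud, D., and Popescu, S. (2000), The projective geometry of the Gale transform, *J. Algebra* **230**, 127–173.
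11. Emiris, I. Z., Mourrain, B., and Tsigaridas, E. P. (2010), The DMM bound: Multivariate (aggregate) separation bounds, *in* "Proceedings of ISSAC 2010," ACM, New York; arXiv:1005.5610.
12. Griffiths, P., and Harris, J. (1978), "Principles of Algebraic Geometry," Wiley, New York.
13. Lairez, P. (2020), Rigid continuation paths. I. Quasilinear average complexity for solving polynomial systems, *J. Amer. Math. Soc.* **33**, 487–526.
14. Leykin, A. (2011), A search for an optimal start system for numerical homotopy continuation, arXiv:1105.4324.
15. Martínez, Á. D., and Ortega-Moreno, O. (2026), Polarization problems and Coxeter systems, arXiv:2605.28744.
16. Nisan, N., and Szegedy, M. (1994), On the degree of Boolean functions as real polynomials, *Comput. Complexity* **4**, 301–313.
17. Shub, M., and Smale, S. (1993), Complexity of Bézout's theorem. III. Condition number and packing, *J. Complexity* **9**, 4–14.
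18. Shub, M., and Smale, S. (1994), Complexity of Bézout's theorem. V. Polynomial time, *Theoret. Comput. Sci.* **133**, 141–164.
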